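\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Reg}{\mathcal{C}}
\newcommand{\Hf}{\mathcal{H}_f}
\newcommand{\Syn}{\mathcal{S}}
\newcommand{\diag}{\mathrm{diag}}
\allowdisplaybreaks

\begin{document}
\title{Prescribed-Time Synchronization of Multiweighted Directed Networks: A Counterexample and a Short Proof of a Corrected Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the criterion of Xu and Liu (arXiv:2206.13723) for prescribed-time (PT) synchronization of multiweighted and directed complex networks (MWDCNs) with one-sided Lipschitz node dynamics. The criterion cannot be proved as stated. We give a five-node network that meets all of its hypotheses and whose synchronization error blows up along some solution for every admissible coupling strength. The fault lies in one inequality for the node dynamics. Whenever that inequality holds, with any constant, a single integration proves the criterion for every positive coupling strength. This covers globally Lipschitz dynamics, and one-sided Lipschitz dynamics when the sum matrices of all state dimensions share their left null vector. Under the original hypotheses alone, we prove that every bounded solution synchronizes, and that each bounded set of initial values is synchronized by sufficiently strong coupling. The same proofs apply with pinning control.
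\end{abstract}

\section{Introduction}
A complex network consists of dynamical systems that interact along the arcs of a graph, and it synchronizes when the differences between their states vanish. For directed graphs, the usual tool is a quadratic function weighted by the normalized left eigenvector (NLEVec) of the coupling matrix. See \cite{LC} for synchronization and \cite{CLL} for pinning control.

In many tasks the nodes must agree by a deadline. Finite-time stability \cite{BB} gives a settling time that depends on the initial state, and fixed-time stability \cite{Pol} bounds it in terms of the system parameters. In prescribed-time (PT) control, the deadline is chosen first and the gain grows without bound as it approaches. Song {\it et al.} \cite{SWHK} developed this method for regulation, and Wang {\it et al.} \cite{WSHK} applied it to consensus. A survey is given in \cite{SYL}.

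Multiweighted and directed complex networks (MWDCNs) are harder, since different coupling matrices have different NLEVecs. Liu \cite{Liu} combined nearby NLEVecs into one weight vector. Xu and Liu \cite{XL} used a separate NLEVec in each state dimension, and stated that global PT synchronization holds above an explicit coupling threshold. Their main result is \cite[Theorem 1]{XL}, and their Theorems 2--4 are its versions for diagonal inner coupling and for pinning control. Their proof, the only one we know, passes through two lemmas on scalar differential equations. It also applies the one-sided Lipschitz condition in a weighted inner product, where that condition need not hold. Everything we say about \cite{XL} refers to its arXiv version; we have not examined the text of the journal version.

This note makes three contributions.

1. We prove the criterion by one integration whenever the inequality used in \cite{XL} for the node dynamics holds with some constant. No coupling threshold is needed. The inequality holds if the dynamics are globally Lipschitz or if the NLEVecs coincide.

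2. Under exactly the hypotheses that \cite{XL} places on the dynamics and the matrices, we prove that bounded solutions synchronize, and that any bounded set of initial values is synchronized once the coupling is strong enough.

3. We show that Theorems 1--4 of \cite{XL} are false as stated, and that no larger threshold independent of the initial values repairs them. So our results fall short of the printed statement, and some restriction is unavoidable.

The quadratic function we use is that of \cite{XL}, written through pairwise differences in the manner of Wu and Chua \cite{WC}. The integrating factor is classical; a close instance in PT control is \cite[Proposition 12]{SYL}. Tuna \cite{Tuna} showed earlier, for linear systems, that asymmetric matrix-valued weights can destroy synchronization. Our example uses Turing's mechanism \cite{Tur}, in which two stable linear effects add up to an unstable one.

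Section \ref{pre} fixes the notation. Section \ref{main} proves the corrected criterion, Section \ref{ex} gives the counterexample, and Section \ref{con} concludes.

\section{Preliminaries}\label{pre}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. Given $T>0$ and $\ell\ge1$, define the regulator $\Reg$ and the function $\tau$ on $[0,T)$ by
\begin{align}\label{reg}
\Reg(t)=(T-t)^\ell,\qquad \tau(t)=\int_0^t\frac{ds}{\Reg(s)}.
\end{align}
Then $\tau(t)\to\infty$ as $t\to T$. All limits at $T$ are from the left.

\begin{definition}
The class $A_1$ consists of the irreducible square matrices with nonnegative off-diagonal entries and zero row sums.
\end{definition}

By the Perron--Frobenius theorem, a matrix $A\in A_1$ has $0$ as a simple eigenvalue, and its other eigenvalues have negative real parts. Moreover, there is a unique positive vector $\psi$ with $\psi^TA=0$ and $\sum_i\psi_i=1$. This is the NLEVec of $A$.

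\begin{assumption}\label{a1}
The map $f:R^n\to R^n$ is continuous and one-sided Lipschitz: for some $\Hf>0$,
\begin{align*}
(x-y)^T(f(x)-f(y))\le\Hf\|x-y\|^2,\qquad x,y\in R^n.
\end{align*}
\end{assumption}

The following two identities are standard.

\begin{lemma}
Let $A\in A_1$ have NLEVec $\psi$. For all vectors $y,z$,
\begin{align}
y^T(\diag(\psi)-\psi\psi^T)z&=\sum_{i<j}\psi_i\psi_j(y_i-y_j)(z_i-z_j),\label{id1}\\
y^T\diag(\psi)Ay&=-\frac12\sum_{i\ne j}\psi_iA_{ij}(y_i-y_j)^2.\label{id2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Expand the right sides. For (\ref{id1}) use $\sum_i\psi_i=1$. For (\ref{id2}) use $\sum_jA_{ij}=0$ and $\sum_i\psi_iA_{ij}=0$.
\end{IEEEproof}

A seminorm of a $C^1$ function is locally Lipschitz, and its derivative is zero at almost every point where the seminorm is zero. Differential inequalities for seminorms are meant almost everywhere.

\section{PT synchronization and control for MWDCNs}\label{main}
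We treat mutual coupling first, and then obtain pinning control by adding one node.

\subsection{PT synchronization without control}
The network of \cite{XL} is
\begin{align}\label{model}
\dot x_i=f(x_i)+\frac{\eta}{\Reg(t)}\sum_{w=1}^W\sum_{j=1}^NM^w_{ij}\Gamma^wx_j,\qquad i=1,\dots,N.
\end{align}
Here $x_i=(x_i^1,\dots,x_i^n)^T$ and $\eta>0$. The outer coupling matrices $M^w$ have zero row sums, and the inner coupling matrices (ICMs) $\Gamma^w=(\gamma^w_{de})$ are symmetric. Entries may have either sign.

\begin{definition}
A solution of (\ref{model}) achieves PT synchronization if $\|x_i(t)-x_j(t)\|\to0$ as $t\to T$ for all $i,j$. PT synchronization is global if every solution achieves it.
\end{definition}

As in \cite{XL}, order the variables by dimension, $X=(x_1^1,\dots,x_N^1,\dots,x_1^n,\dots,x_N^n)^T$, and let $F(X)$ list the entries of $f(x_1),\dots,f(x_N)$ in the same order. Let $M$ be the block matrix whose blocks are the sum matrices $M^{[de]}=\sum_w\gamma^w_{de}M^w$. Then
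\begin{align}\label{stack}
\dot X=F(X)+\frac{\eta}{\Reg(t)}MX.
\end{align}
On the subspace $\Syn=\{X:x_1=\dots=x_N\}$ we have $MX=0$ and $F(X)\in\Syn$. Assumption \ref{a1} with $y=0$ gives
\begin{align}\label{norm}
\frac{d}{dt}\|X\|\le\Hf\|X\|+\|F(0)\|+\frac{\eta}{\Reg(t)}\|MX\|,
\end{align}
so, by Gronwall's inequality, solutions starting at $t=0$ exist on all of $[0,T)$.

\begin{assumption}\label{a2}
$M^{[dd]}\in A_1$ for $d=1,\dots,n$.
\end{assumption}

Let $\psi^{[d]}$ be the NLEVec of $M^{[dd]}$. Let $P$ be block diagonal with blocks $\diag(\psi^{[d]})-\psi^{[d]}(\psi^{[d]})^T$, and put $V=X^TPX$.

\begin{assumption}\label{a3}
The matrix $\overline M=(PM+M^TP)/2$ is negative definite on the transverse space $\Syn^\perp$. Its largest eigenvalue there is denoted by $-\lambda$.
\end{assumption}

The space $\Syn^\perp$ consists of the vectors whose $n$ blocks each sum to zero, and $-\lambda$ is the Fiedler eigenvalue $\lambda_2(\overline M)$ of \cite{XL}. Theorem 1 of \cite{XL} asserts that Assumptions \ref{a1}--\ref{a3} give global PT synchronization if
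\begin{align}\label{thr}
\eta>(\Hf\Reg(0)+1)/\lambda.
\end{align}
The first inequality in \cite[Eq.\ (19)]{XL} amounts to $X^TPF(X)\le\Hf V$, and this is the step that can fail.

We need two facts about $P$. First, (\ref{id1}) gives
\begin{align}\label{pair}
X^TPZ=\sum_{i<j}(x_i-x_j)^TD_{ij}(z_i-z_j),
\end{align}
where $D_{ij}=\diag(\psi_i^{[1]}\psi_j^{[1]},\dots,\psi_i^{[n]}\psi_j^{[n]})$ is positive definite. Hence $V$ vanishes exactly on $\Syn$, and PT synchronization means $V\to0$. Second,
\begin{align}\label{diss}
X^TPMX\le-\lambda V.
\end{align}
Indeed, this holds on $\Syn^\perp$ because $V\le\|X\|^2$, and adding an element of $\Syn$ to $X$ changes neither side.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\eta>0$ be arbitrary. A solution of (\ref{model}) achieves PT synchronization if, for some constants $a,b\ge0$, it satisfies
\begin{align}\label{growth}
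X^TPF(X)\le aV+b\qquad\text{on }[0,T).
\end{align}
Condition (\ref{growth}) holds

(i) for every solution, with $b=0$, if $\psi^{[1]}=\dots=\psi^{[n]}$;

(ii) for every solution, with $b=0$, if $f$ is globally Lipschitz;

(iii) for every bounded solution.
\end{theorem}

\begin{IEEEproof}
By (\ref{stack}), (\ref{diss}) and (\ref{growth}), $\dot V\le2(a-\eta\lambda/\Reg)V+2b$. Multiply by $e^{2\eta\lambda\tau(t)-2at}$ and integrate:
\begin{align}\label{est}
V(t)\le e^{2aT}\Big(V(0)e^{-2\eta\lambda\tau(t)}+2b\int_0^te^{-2\eta\lambda(\tau(t)-\tau(s))}ds\Big).
\end{align}
Since $\tau(t)\to\infty$, both terms tend to zero, the second by dominated convergence. This is PT synchronization.

To check (\ref{growth}), take $Z=F(X)$ in (\ref{pair}) and compare with $V$ term by term. In case (i), each $D_{ij}$ is a multiple of the identity, so $a=\Hf$ works. In case (ii), $a=L_f\max_{i<j}\|D_{ij}\|\,\|D_{ij}^{-1}\|$ works, where $L_f$ is a Lipschitz constant of $f$. In case (iii), the left side of (\ref{growth}) is bounded because $f$ is continuous.
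\end{IEEEproof}

This completes the proof of the corrected criterion. The next result is a complement. It adds nothing to Assumptions \ref{a1}--\ref{a3}, but lets the coupling strength depend on the size of the initial values.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold. For each $r>0$ there is $\eta_r>0$ such that, if $\eta\ge\eta_r$, every solution of (\ref{model}) with $\|X(0)\|\le r$ is bounded and achieves PT synchronization.
\end{theorem}

\begin{IEEEproof}
The seminorm $v(X)=(X^TPX)^{1/2}$ has kernel $\Syn$, on which $M$ vanishes. So $\|MX\|\le c\lambda v(X)/2$ for some $c>0$. By (\ref{diss}) and the Cauchy--Schwarz inequality, $\frac{d}{dt}v(X)\le v(F(X))-\eta\lambda v(X)/\Reg$. Together with (\ref{norm}) and $\Reg\le\Reg(0)$, this shows that $U=\|X\|+cv(X)$ satisfies
\begin{align}\label{U}
\dot U\le\Hf U+\|F(0)\|+c\Big[v(F(X))-\frac{\eta\lambda}{2\Reg(0)}v(X)\Big].
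\end{align}
Let $U_0$ be the maximum of $U$ on $\|X\|\le r$, and put $U_1=e^{\Hf T}(U_0+(\|F(0)\|+c)T)$. The set where $U\le U_1+1$ and $v(F(X))\ge1$ is compact and disjoint from $\Syn$, so $v(F(X))/v(X)$ is bounded on it by some $L>0$.

Take $\eta_r=2L\Reg(0)/\lambda$. For $\eta\ge\eta_r$, the bracket in (\ref{U}) is at most $1$ as long as $U\le U_1+1$. During that time Gronwall's inequality gives $U\le U_1$. Hence $U$ never reaches $U_1+1$, and Theorem \ref{t1}(iii) applies.
\end{IEEEproof}

\subsection{PT synchronization with pinning control}
Now let a target $x_0$ with $\dot x_0=f(x_0)$ act on the first node:
\begin{align}\label{pin}
\dot x_i=f(x_i)+\frac{\eta}{\Reg(t)}\Big(\sum_{w=1}^W\sum_{j=1}^NM^w_{ij}\Gamma^wx_j-\kappa_i\Gamma(x_i-x_0)\Big),
\end{align}
where $\Gamma=(\gamma_{de})$ is symmetric, $\kappa_1=1$, and $\kappa_i=0$ for $i>1$.

\begin{definition}
A solution of (\ref{pin}) achieves PT synchronization if $\|x_i(t)-x_0(t)\|\to0$ as $t\to T$ for all $i$.
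\end{definition}

Let $\hat M$ have blocks $M^{[de]}-\diag(\gamma_{de},0,\dots,0)$, and let $\Psi$ be block diagonal with blocks $\diag(\psi^{[d]})$. Theorem 3 of \cite{XL} replaces Assumption \ref{a3} by the following one, and $\lambda$ by $\hat\lambda$ in (\ref{thr}).

\begin{assumption}\label{a4}
The matrix $\widetilde M=(\Psi\hat M+\hat M^T\Psi)/2$ is negative definite. Its largest eigenvalue is denoted by $-\hat\lambda$.
\end{assumption}

\begin{theorem}\label{t3}
Theorems \ref{t1} and \ref{t2} hold for (\ref{pin}), with Assumption \ref{a4} in place of Assumption \ref{a3}. Here $X$ lists $x_0,\dots,x_N$, and the symmetric matrix $P$ is defined by $V=X^TPX=Y^T\Psi Y$, where $Y$ lists the errors $x_i-x_0$ by dimension.
\end{theorem}

\begin{IEEEproof}
With the target counted as node $0$, the system has the form (\ref{stack}). Its coupling matrix $M'$ vanishes on $\Syn=\{x_0=\dots=x_N\}$ and acts on the errors as $\hat M$. Identity (\ref{pair}) holds with the sum taken over the pairs $(0,j)$ and with $D_{0j}=\diag(\psi_j^{[1]},\dots,\psi_j^{[n]})$. Inequality (\ref{diss}) becomes $X^TPM'X=Y^T\widetilde MY\le-\hat\lambda\|Y\|^2\le-\hat\lambda V$. The two proofs above used no other property of the matrices.
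\end{IEEEproof}

For diagonal ICMs the definiteness assumptions are automatic, as noted in \cite{XL} on the basis of \cite{LC,CLL}. We include the argument.

\begin{theorem}\label{t4}
Let Assumptions \ref{a1} and \ref{a2} hold, and let all ICMs be diagonal. Then Assumption \ref{a3} holds, so Theorems \ref{t1} and \ref{t2} apply. If $\Gamma$ is diagonal and positive definite, then Assumption \ref{a4} also holds, so Theorem \ref{t3} applies.
\end{theorem}

\begin{IEEEproof}
The matrix $\overline M$ is block diagonal. Since $(\psi^{[d]})^TM^{[dd]}=0$, the quadratic form of its $d$-th block is (\ref{id2}) with $A=M^{[dd]}$. By irreducibility, this is negative unless $y$ is constant. For $\widetilde M$ the form has the further term $-\gamma_{dd}\psi_1^{[d]}y_1^2$, which is negative for constant $y\ne0$.
\end{IEEEproof}

\begin{remark}
In \cite{XL}, the differential inequality for $V$ is passed to its Lemma 3 and from there to its Lemma 2. The threshold (\ref{thr}) comes from making the coupling dominate the node dynamics at every instant. This is unnecessary, because on a finite interval the term $aV$ costs only the factor $e^{2aT}$. Estimate (\ref{est}) thus replaces both lemmas, the comparison theorem and the threshold. Its proof works for any positive continuous regulator with $\tau(t)\to\infty$. It also explains why the simulations in \cite{XL}, where $f$ is globally Lipschitz, succeed with $\eta=0.35$, far below the thresholds computed there.
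\end{remark}

\begin{remark}
The terminal properties discussed in \cite{XL} also follow when $b=0$. Suppose that $\ell>1$ or $\eta\lambda>1$; the latter is implied by (\ref{thr}). The function $e^{-\eta\lambda\tau(t)}$ equals $(1-t/T)^{\eta\lambda}$ for $\ell=1$, and is a constant multiple of $\exp(-\eta\lambda(T-t)^{1-\ell}/(\ell-1))$ for $\ell>1$. So (\ref{est}) gives $\sqrt V/\Reg\to0$. As $\|MX\|$ is at most a constant times $\sqrt V$, the input $\eta MX/\Reg$ tends to zero. Then $X$ is bounded by (\ref{norm}), $\dot X$ is bounded by (\ref{stack}), and $\dot V=2X^TP\dot X\to0$. The same holds for (\ref{pin}), with $\hat\lambda$ in place of $\lambda$.
\end{remark}

\section{Counterexample}\label{ex}
Consider a network with $N=5$, $n=2$, $W=2$ and $\Reg(t)=T-t$. The node dynamics are
\begin{align*}
f(x)=-\|x\|Bx,\qquad B=I+2J,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\end{align*}
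Take $\Gamma^1=\diag(1,0)$, $\Gamma^2=\diag(0,1)$, $\Gamma=I$, and
\begin{align*}
M^1=\begin{pmatrix}
-2&0&1&0&1\\
1&-1&0&0&0\\
0&0&-50&50&0\\
1&0&0&-1&0\\
0&50&0&0&-50
\end{pmatrix},\quad
M^2=\begin{pmatrix}
-2&1&0&1&0\\
0&-50&50&0&0\\
1&0&-1&0&0\\
0&0&0&-50&50\\
1&0&0&0&-1
\end{pmatrix}.
\end{align*}

\begin{theorem}\label{t5}
This network satisfies Assumptions \ref{a1}--\ref{a4}, with any $\Hf>0$ and with $\lambda,\hat\lambda<1$. For every $\eta\ge1$, systems (\ref{model}) and (\ref{pin}) have a common solution with $x_0=x_1\equiv0$ and $\|x_2(t)\|\to\infty$ as $t\to T$.
\end{theorem}

\begin{IEEEproof}
We check the assumptions first. The map $f$ is $C^1$, with $Df(0)=0$ and $Df(x)=-\|x\|B(I+uu^T)$ for $x\ne0$, where $u=x/\|x\|$. For $h=\alpha u+\beta Ju$,
\begin{align*}
h^TDf(x)h=-\|x\|\big(\alpha(2\alpha-2\beta)+\beta(4\alpha+\beta)\big)=-\|x\|\big(\alpha^2+(\alpha+\beta)^2\big)\le0.
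\end{align*}
Integrating along a segment gives $(x-y)^T(f(x)-f(y))\le0$, so Assumption \ref{a1} holds.

Next, $M^{[11]}=M^1$ and $M^{[22]}=M^2$. The positive entries of $M^1$ form the cycles $1\to3\to4\to1$ and $1\to5\to2\to1$. Those of $M^2$ form $1\to2\to3\to1$ and $1\to4\to5\to1$. So Assumption \ref{a2} holds, and Theorem \ref{t4} gives Assumptions \ref{a3} and \ref{a4}. The vector with blocks $(0,1,0,-1,0)^T$ and $0$ lies in $\Syn^\perp$. Its Rayleigh quotient for both $\overline M$ and $\widetilde M$ is $-(\psi_2^{[1]}+\psi_4^{[1]})/2>-1$. Hence $\lambda,\hat\lambda<1$.

To construct the solution, put four nodes at the corners of a square centered at the origin:
\begin{align}\label{square}
x_0=x_1=0,\qquad x_{2+k}=J^k\zeta\quad(k=0,1,2,3),\qquad \zeta=(p,q)^T.
\end{align}
The first and second coordinates of nodes $1,\dots,5$ are $(0,p,-q,-p,q)^T$ and $(0,q,p,-q,-p)^T$. Multiplication by $M^1$ and $M^2$, respectively, preserves these patterns and replaces $(p,q)$ by $(-p,50(p-q))$. Also $f(0)=0$, $f(Jx)=Jf(x)$, and the pinning term vanishes. Therefore (\ref{square}) solves both systems whenever
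\begin{align}\label{red}
\dot\zeta=-\|\zeta\|B\zeta+\frac{\eta}{T-t}K\zeta,\qquad K=\begin{pmatrix}-1&0\\50&-50\end{pmatrix}.
\end{align}
The function $\zeta(t)=z/(T-t)$ solves (\ref{red}) exactly when $(I+\|z\|B-\eta K)z=0$. Consider
\begin{align*}
\Delta(\rho)=\det(I+\rho B-\eta K)=(1+\rho+\eta)(1+\rho+50\eta)+2\rho(2\rho-50\eta).
\end{align*}
We have $\Delta(0)>0$, and $\Delta(4\eta)=1+59\eta-66\eta^2<0$ for $\eta\ge1$. So $\Delta(\rho)=0$ for some $\rho>0$. Choose $z$ in the kernel of $I+\rho B-\eta K$, scaled so that $\|z\|=\rho$. The resulting solution has $\|x_2(t)\|=\rho/(T-t)\to\infty$.
\end{IEEEproof}

Since $\lambda,\hat\lambda<1$, every coupling strength allowed by Theorems 1--4 of \cite{XL} exceeds $1$. The ICMs are diagonal, so the example contradicts all four theorems, and raising the threshold does not help. It also shows that (\ref{growth}) cannot be dropped from Theorem \ref{t1}, and that $\eta_r$ in Theorem \ref{t2} cannot in general be chosen independently of $r$.

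\section{Conclusion}\label{con}
Under the matrix conditions of \cite{XL}, the one-sided Lipschitz condition does not guarantee global PT synchronization of MWDCNs, however strong the coupling. If in addition the node dynamics are globally Lipschitz or the NLEVecs coincide, one integration gives global PT synchronization for every positive coupling strength. Without either addition, bounded solutions still synchronize, and strong enough coupling handles any given bounded set of initial values. All of these statements hold with and without pinning control.

\end{document}
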